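\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mq}{\mathcal{M}_q}

\begin{document}
\title{\bf Which calibration estimators are multiply robust?\\ Exact rates for dose-response estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which calibration estimators of a dose-response function are multiply robust (MR), and at what rate. For every discrepancy function, a correct generalised propensity score model gives the rate $n^{-1/2}$ in the presence of wrong models. A correct outcome regression model need not. We derive its worst-case rate as an explicit functional of the discrepancy, and show that one wrong model suffices to attain it. The worst-case error is of order $1/\log n$ for entropy balancing and of order one for empirical likelihood. For fixed smooth models in $p$ continuous covariates we give a necessary and sufficient integral test for multiple robustness, which the standard empirical likelihood MR estimator passes only when $p=1$. A simple modification is root-$n$ MR in every dimension.
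\end{abstract}

\section{Introduction}

A doubly robust estimator uses one model for treatment assignment and one outcome regression (OR) model, and is consistent when either is right (e.g.\ Bang and Robins, 2005). Robins et al.\ (2007) asked whether more than two models could be combined in this way. Han and Wang (2013), extending Qin and Zhang (2007), proposed to calibrate empirical likelihood weights to the fitted values of all the candidates. Their multiply robust (MR) estimator was developed further by Han (2014a,b) and related to model mixing by Li et al.\ (2020). Naik et al.\ (2016) carried it over to multivalued treatments using the generalised propensity score (GPS) of Imbens (2000).

Empirical likelihood is one of many discrepancies by which calibration weights can be chosen (Deville and S\"arndal, 1992). Others give entropy balancing (Hainmueller, 2012; Zhao and Percival, 2017) and minimum variance weights (Zubizarreta, 2015). The attraction of the MR approach is that wrong models are supposed to be harmless once a right one is on the list, and the choice of discrepancy has been regarded as a minor matter (Chan and Yam, 2014). When only an OR model is right, however, the usual proofs pass to the limit in the weights under regularity or envelope conditions (e.g.\ Chan and Yam, 2014, Theorem 4). These are conditions on the wrong models. They leave open how much harm a wrong model can do.

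We make two contributions to this question. First, for each discrepancy we find the worst-case rate of convergence under a correct OR model. It is attained by adding a single wrong model, at any fixed distribution whose GPS is not already recovered by the calibration, and a generic wrong model is essentially as bad. Uniform consistency holds exactly when the discrepancy grows faster than linearly, and entropy balancing achieves it only at the rate $1/\log n$. Second, for fixed smooth parametric models on a $p$-dimensional cube, we show that multiple robustness is equivalent to the divergence of one integral. For empirical likelihood it holds when $p=1$, which is the case simulated by Naik et al.\ (2016). It fails for every $p\ge2$, so that their Theorem 7 cannot hold without restrictions on the wrong models. With two covariates the estimator can fail even for one logistic and one linear model.

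Several ingredients have precedents. Schennach (2007) showed that misspecified empirical likelihood can lose the root-$n$ rate when the moment functions are unbounded, and proposed exponential tilting as a remedy. For one unbounded constraint, Ghosh and Chaudhuri (2019) found the size of the largest empirical likelihood weight, which is anomalous but tends to zero. Borwein and Lewis (1993) showed that population entropy problems can have singular solutions, and our integral test is a statistical counterpart of their existence conditions. Comparison with the true inverse probability weights is a device used for quadratic criteria by Athey et al.\ (2018) and Hirshberg and Wager (2021). Yang et al.\ (2026) remark that the entropy criterion does not itself supply the bound on squared weights that their analysis needs. To our knowledge neither the rates nor the classification have been obtained before.

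Section two defines the estimators. Section three proves the two main theorems and gives a corrected estimator. Section four works through three examples and Section five concludes. Two lemmas are proved in the appendix.

\section{Calibration Estimation}

We observe independent copies $(Y_i,D_i,X_i)$, $i=1,\dots,n$, of an outcome, a treatment with levels $d_1,\dots,d_Q$, and covariates. The levels are handled separately, so fix $d_q$. Let $R$ indicate that $D=d_q$ and let $\Mq=\{i:R_i=1\}$. Write
\[
\pi(x)=\Prob(R=1\mid X=x),\qquad a(x)=\E(Y\mid X=x,R=1),\qquad e=Y-a(X).
\]
Under conditional independence, positivity and the stable unit treatment value assumption, the average potential outcome at $d_q$ is $\mu=\E a(X)$. We assume throughout that, for positive constants $\epsilon$ and $B$,
\begin{equation}\label{basic}
\pi\ge\epsilon,\quad \operatorname{var}a(X)\le B,\quad \E(e^2\mid X,R=1)\ge 1/B,\quad \E(e^4\mid X,R=1)\le B.
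\end{equation}
The sample average is $\Pn$, and $\|\cdot\|_k$ is the $L^k$ norm under the law of $X$. Positive constants $c$ and $C$ may change from line to line.

\begin{definition}[Discrepancy]
A discrepancy is a twice continuously differentiable function $\phi$ on $(0,\infty)$ with $\phi''>0$ and $\phi(1)=\phi'(1)=0$, extended by $\phi(0)=\phi(0+)\le\infty$. Put
\[
u_\infty=\lim_{\omega\to\infty}\phi'(\omega)\in(0,\infty],\qquad \Phi(u)=\sup_{\omega\ge0}\{u\omega-\phi(\omega)\}.
\]
For $u<u_\infty$ the maximiser is denoted by $\psi(u)$. Thus $\psi=\Phi'$ is the inverse of $\phi'$, extended by zero for $u\le\phi'(0+)$. We require $\psi$ to be locally H\"older continuous.
\end{definition}

The normalisation at $1$ costs nothing, because adding an affine function to $\phi$ will not change the weights. The definition includes the whole Cressie--Read family
\begin{equation}\label{CR}
\phi'(\omega)=(\omega^{\nu-1}-1)/(\nu-1),\qquad \nu\in\R,
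\end{equation}
where $\nu=1$ means $\phi'(\omega)=\log\omega$.

\begin{definition}[Calibration estimator]
Let $V$ be a finite-dimensional space of functions of $x$ containing the constants. The weights $\hat\omega_i\ge0$, $i\in\Mq$, solve
\begin{equation}\label{primal}
\min\sum_{i\in\Mq}\phi(\omega_i)\quad\text{subject to}\quad \Pn\{(R\omega-1)v\}=0\ \text{ for all }v\in V.
\end{equation}
With $w_i=\hat\omega_i/n$, the estimator is $\hat\mu=\sum_{i\in\Mq}w_iY_i$. Given fitted GPS models $\hat\pi^1,\dots,\hat\pi^J$ and fitted OR models $\hat a^1,\dots,\hat a^K$ at $d_q$, the MR choice is
\[
V=\operatorname{span}\{1,\ \phi'(1/\hat\pi^1),\dots,\phi'(1/\hat\pi^J),\ \hat a^1,\dots,\hat a^K\}.
\]
\end{definition}

The transformation $\phi'(1/\hat\pi^j)$ is the debiasing constraint of Kwon et al.\ (2024). For empirical likelihood ($\nu=0$) it equals $1-\hat\pi^j$. In that case $\hat\mu$ is exactly the estimator of Han (2014a) and of Theorem 7 in Naik et al.\ (2016).

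For any $v\in V$ the constraints give
\begin{equation}\label{error}
\hat\mu-\mu=\sum_{i\in\Mq}w_ie_i+\Pn\{(R\hat\omega-1)(a-v)\}+(\Pn a-\mu).
\end{equation}
The middle term is at most $2\|a-v\|_\infty$ in absolute value. Write $\|w\|^2=\sum w_i^2$, and note that $\|w\|^2\ge1/n$. Suppose $V$ is nonrandom and condition on all the $(X_i,R_i)$. The error is then a constant plus $\sum w_ie_i$. By \eqref{basic} its second moment is at least $\|w\|^2/B$, and its fourth moment is at most $C$ times the square of the second. The Paley--Zygmund inequality therefore gives $c_0=c_0(B)>0$ with
\begin{equation}\label{PZ}
\Prob\{|\hat\mu-\mu|\ge c_0\|w\|\ \big|\ (X_i,R_i)_{i\le n}\}\ge c_0 .
\end{equation}

\section{The multiple robustness of a calibration estimator}

We first take $V$ to be nonrandom, although it may depend on $n$. This covers models fitted on an independent sample, as well as direct balancing of the regressors of linear models. For a fixed $k\in[2,\infty)$ we assume only that
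\begin{equation}\label{moment}
\dim V\le r,\qquad \|v\|_k\le B\|v\|_1\quad\text{for all }v\in V.
\end{equation}
Any fixed list of functions with $k$ moments satisfies this for some $r$ and $B$. To allow for estimated parameters, we say that $V$ \emph{contains a correct OR model} if $\|a-v\|_\infty\le Bn^{-1/2}$ for some $v\in V$. It \emph{contains a correct GPS model} if $\phi'(\omega^0)\in V$ for some function $\omega^0$ with $\|\omega^0-1/\pi\|_\infty\le Bn^{-1/2}$.

\begin{definition}[Rate of a discrepancy]
For $\omega\ge1$ and $t\ge1$ let
\[
N(\omega)=1+\omega\phi'(\omega)+\phi'(\omega)^k,\qquad
\Gamma(t)=\max_{\omega\ge1:\ N(\omega)\le t}\frac{\omega^2}{N(\omega)},\qquad
\rho(t)=\sqrt{\Gamma(t)/t}.
\]
\end{definition}

\begin{theorem}\label{rate}
Let $\phi$ be any discrepancy.

(a) For each $\alpha>0$ there is a constant $C$, depending only on $(\phi,\epsilon,B,r,k,\alpha)$, such that the following holds under \eqref{basic} and \eqref{moment} for $n\ge C$. With probability at least $1-\alpha$ the weights exist and
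\[
|\hat\mu-\mu|\le\begin{cases}Cn^{-1/2}&\text{if $V$ contains a correct GPS model},\\ C\rho(Cn)&\text{if $V$ contains a correct OR model}.\end{cases}
\]

For the remaining parts, fix any distribution satisfying \eqref{basic} with $X$ nonatomic. Fix also any finite-dimensional space $V_0$ of bounded functions with $1,a\in V_0$ and $\phi'(1/\pi)\notin V_0$.

(b) There are bounded functions $g_n$ and a constant $c>0$ such that, for all large $n$, the spaces $V=V_0+\R g_n$ satisfy \eqref{moment} with constants independent of $n$, and
\[
\Prob\{|\hat\mu-\mu|\ge c\rho(cn)\}\ge c .
\]

(c) Let $\delta_n>0$ satisfy $\delta_n=o\{\rho(cn)\}$ for every $c>0$. The set of fixed $g\in L^k$ for which calibration on $V_0+\R g$ gives $\hat\mu-\mu=O_p(\delta_n)$ is meagre in $L^k$.
\end{theorem}

The condition $\phi'(1/\pi)\notin V_0$ cannot be dropped, by the first case of (a). The theorem implies that, over the classes defined by \eqref{basic} and \eqref{moment},
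\begin{align*}
\hat\mu\text{ is uniformly MR}&\iff \phi'(\omega)\to\infty\ \text{ as }\omega\to\infty,\\
\hat\mu\text{ is uniformly MR at rate }n^{-1/2}&\iff \liminf_{\omega\to\infty}\omega^{-2/k}\phi'(\omega)>0 .
\end{align*}
For the first line, $u_\infty<\infty$ gives $N(\omega)\asymp\omega$ and so $\rho\asymp1$. If $u_\infty=\infty$ then $\rho(t)\to0$, because $\omega^2/\{tN(\omega)\}\le\min\{\omega^2/t,\phi'(\omega)^{-2}\}$ whenever $N(\omega)\le t$. The condition in the second line says that $\Gamma$ is bounded. For the family \eqref{CR} the constants inside $\rho$ do not affect its order, which is shown in Table \ref{tab}.

\begin{table}[t]
\centering
\caption{Protection given by a correct OR model}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Discrepancy & $\nu$ & Worst-case error & MR for smooth models\\
 & & (Theorem \ref{rate}) & (Theorem \ref{test})\\
\hline
Neyman & $-1$ & $1$ & for no $p$\\
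Empirical likelihood & $0$ & $1$ & only for $p=1$\\
Hellinger & $1/2$ & $1$ & only for $p\le2$\\
Entropy & $1$ & $1/\log n$ & for all $p$\\
Small powers & $1<\nu<1+2/k$ & $n^{-1+1/\max\{\nu,\,k(\nu-1)\}}$ & for all $p$\\
Larger powers & $\nu\ge1+2/k$ & $n^{-1/2}$ & for all $p$\\
\hline
\end{tabular}
\end{table}

We begin the proof with a deterministic lemma, in which $V$ may depend on the data.

\begin{lemma}\label{det}
Suppose that, for some $\tau\le1/2$,
\begin{equation}\label{tau}
|\Pn\{(1-R/\pi)v\}|\le\tau\,\Pn(R|v|/\pi)\quad\text{for all }v\in V.
\end{equation}
Then the following hold, with $C$ depending only on $\phi$ and $\epsilon$.

(i) Problem \eqref{primal} has a strictly positive feasible point and a unique solution. There is $\hat u\in V$ with $\hat u(X_i)<u_\infty$ and $\hat\omega_i=\psi\{\hat u(X_i)\}$ for $i\in\Mq$.

(ii) $\Pn\{R(|\hat u|+\hat\omega\hat u_+)\}\le C$.

(iii) If $\phi'(\omega^0)\in V$ and $\|\omega^0-1/\pi\|_\infty\le\delta\le1/2$, then
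\[
\sum_{i\in\Mq}\{\hat\omega_i-\omega^0(X_i)\}^2\le C(b+b^2),\qquad b=n(\tau+\delta)^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{tau} and the Hahn--Banach theorem there are numbers $|t_i|\le\tau$ such that $\Pn\{(1-R/\pi)v\}=\Pn(Rtv/\pi)$ on $V$. Hence
\[
\tilde\omega_i=(1+t_i)/\pi(X_i)\in[1/2,\,3/(2\epsilon)]
\]
is feasible. The feasible set is compact and the objective is lower semicontinuous and strictly convex, so there is a unique solution. Since $\tilde\omega$ is strictly positive, Lagrange multipliers exist (Rockafellar, 1970, Theorem 28.2). That is, for some $\hat u\in V$, each $\hat\omega_i$ maximises $\omega\hat u(X_i)-\phi(\omega)$. This proves (i).

Both weight vectors are feasible, so $\Pn\{R(\hat\omega-\tilde\omega)\hat u\}=0$. On $\Mq$ we also have
\[
|\hat u|+\hat\omega\hat u_+\le C+4(\hat\omega-\tilde\omega)\hat u .
\]
Indeed, if $\hat\omega\le1/4$ then $\hat u<0$ and $\tilde\omega-\hat\omega\ge1/4$. If $\hat\omega\ge3/\epsilon$ then $\hat u>0$ and $\hat\omega-\tilde\omega\ge\hat\omega/2$. In between, all terms are bounded. Averaging proves (ii).

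For (iii), let $\Delta_i(\omega)=\phi(\omega)-\phi(\omega^0_i)-\phi'(\omega^0_i)(\omega-\omega^0_i)$, where $\omega_i^0=\omega^0(X_i)$. The sum $\sum\phi'(\omega_i^0)\omega_i$ is constant on the feasible set, so
\[
\sum\Delta_i(\hat\omega_i)\le\sum\Delta_i(\tilde\omega_i)\le Cb .
\]
Convexity and $\phi''>0$ give $\Delta_i(\omega)\ge c\min\{|\omega-\omega_i^0|^2,|\omega-\omega_i^0|\}$. Differences of size at most one thus contribute at most $Cb$ to the sum of squares, and the others at most $(Cb)^2$.
\end{proof}

We can now prove part (a). All stochastic orders in this paragraph are uniform over the class. Let $G$ be an orthonormal basis of $V$, so that $\E|RG/\pi|^2\le r/\epsilon$. A second moment calculation, and the symmetrisation and contraction inequalities, give respectively
\[
\E\sup_{\|v\|_2\le1}|\Pn\{(1-R/\pi)v\}|\le\sqrt{\frac r{n\epsilon}},\qquad
\E\sup_{\|v\|_2\le1}\big|\Pn(R|v|/\pi)-\|v\|_1\big|\le4\sqrt{\frac r{n\epsilon}} .
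\]
By \eqref{moment}, with probability tending to one,
\begin{equation}\label{rank}
\Pn(R|v|/\pi)\ge\|v\|_2/(2B)\quad\text{for all }v\in V,
\end{equation}
and \eqref{tau} holds with $\tau=O_p(n^{-1/2})$. If a GPS model is correct, Lemma \ref{det}(iii) gives $\Pn\{R(\hat\omega-1/\pi)^2\}=O_p(1/n)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gps}
\hat\mu-\mu=\Pn\{R(Y-\mu)/\pi\}+\Pn\{R(\hat\omega-1/\pi)(Y-\mu)\}=O_p(n^{-1/2}).
\end{equation}
Whether or not any model is correct, Lemma \ref{det}(ii) and \eqref{rank} give $\|\hat u\|_2\le C$. Hence $\Pn|\hat u|^k\le C\Pn|G|^k=O_p(1)$. Using (ii) again, with probability at least $1-\alpha/2$,
\[
\sum_{i:\ \hat\omega_i\ge1}N(\hat\omega_i)\le Cn .
\]
Each term of this sum is at most $Cn$, so $\hat\omega_i^2\le\Gamma(Cn)N(\hat\omega_i)$ whenever $\hat\omega_i\ge1$. It follows that $\|w\|^2\le\{1+C\Gamma(Cn)\}/n$. If an OR model is correct, \eqref{error} and Chebyshev's inequality complete the proof of (a).

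We turn to the lower bounds. Let $\Omega$ be the set of functions of $x$ that are bounded away from $0$ and $\infty$. Say that $\omega\in\Omega$ \emph{balances} $V_0$ if $\E\{(\pi\omega-1)v\}=0$ for all $v\in V_0$. Define the population dual criterion
\[
\Lambda(u)=\E\{u-\pi\Phi(u)\}.
\]
The definition of $\Phi$ gives, for bounded $u$ and $\omega\in\Omega$,
\begin{equation}\label{weak}
\Lambda(u)\le\E\{\pi\phi(\omega)\}+\E\{(1-\pi\omega)u\}.
\end{equation}
The next lemma shows that a dense set of additional constraints strictly raises the least attainable discrepancy.

\begin{lemma}\label{gap}
For a set of bounded functions $g_0$ that is dense in $L^k$, there exist $u_1\in V_0+\R g_0$ with $\operatorname{ess\,sup}u_1<u_\infty$, and $\omega_0\in\Omega$ balancing $V_0$, such that
\[
\gamma:=\Lambda(u_1)-\E\{\pi\phi(\omega_0)\}>0 .
\]
\end{lemma}

\begin{proof}
Let $G$ be an orthonormal basis of $V_0$ and put
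\[
F(t)=\inf\big[\E\{\pi\phi(\omega)\}:\ \omega\in\Omega,\ \E\{(\pi\omega-1)G\}=t\big].
\]
This function is convex and nonnegative. It is finite near $0$, as the choice $\omega=(1+t^TG)/\pi$ shows. Let $\lambda$ be a subgradient at $0$ and put $u_0=\lambda^TG$. Then
\[
\E[\pi\{\omega u_0-\phi(\omega)\}]\le\E u_0-F(0)\quad\text{for all }\omega\in\Omega .
\]
Maximising pointwise over $\omega\in[1/m,m]$ and letting $m\to\infty$ gives $\Lambda(u_0)\ge F(0)$. By \eqref{weak}, $\Lambda\le F(0)$ on $V_0$. So $u_0$ maximises $\Lambda$ on $V_0$, with $\Lambda(u_0)=F(0)$ and $u_0\le u_\infty$ almost surely. For $\delta>0$, the inequality $\Lambda(u_0-\delta)\le\Lambda(u_0)$ gives $\E\{\pi\psi(u_0-\delta)\}\le1$. Letting $\delta\downarrow0$ shows that $u_0<u_\infty$ almost surely.

It follows that the bounded functions vanishing outside $\{u_0\le\bar u\}$, for some $\bar u<u_\infty$, form a dense subspace of $L^k$. On it the functional $g\mapsto\E[\{1-\pi\psi(u_0)\}g]$ is nonzero, because $u_0\ne\phi'(1/\pi)$. The complement of its kernel in the subspace is therefore dense. For $g_0$ in this complement, $t\mapsto\Lambda(u_0+tg_0)$ has a nonzero derivative at $0$, so it exceeds $F(0)$ for some small $t$. Take $u_1=u_0+tg_0-\delta$ with $\delta>0$ small. This lowers $\Lambda$ by at most $\delta$, since $\Phi$ is nondecreasing. Finally take $\omega_0$ close enough to attaining $F(0)$.
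\end{proof}

By \eqref{weak}, $u_1\notin V_0$ and $b:=\E\{(1-\pi\omega_0)u_1\}\ge\gamma$. We now raise $u_1$ on a rare set. Either the units in that set already carry substantial weight, or the multiplier of the new constraint is bounded below, which again forces their weights to be large. Call a sample \emph{regular} for $g$ if $g$ and a basis of $V_0$ are linearly independent on $\Mq$, and \eqref{primal} for $V_0+\R g$ has a strictly positive feasible point.

\begin{lemma}\label{spike}
Suppose that $\Gamma$ is unbounded, and let $u_1$ be as in Lemma \ref{gap}. For each $L\ge40/\epsilon$ there are bounded functions $g_n$ with the following properties for all large $n$. First, $\|g_n-u_1\|_k^k\le C/L$, where $C$ does not depend on $L$ or $n$. Second, $V_0+\R g_n$ satisfies \eqref{moment} with constants independent of $n$. Third, with probability at least $3/4$ the sample is regular for $g_n$ and
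\[
\|w\|\ge cL^{-3/2}\rho(n/L^2).
\]
\end{lemma}

\begin{proof}
Let $H$ attain the maximum defining $\Gamma(n/L^2)$. Then $H\to\infty$ with $n$. Choose a set $S$ with $\Prob(X\in S)=\xi$, and define $g_n$, by
\[
\xi=\frac1{LN(H)},\qquad A=C_1\{1+\phi'(H)\},\qquad g_n=u_1+A1_S .
\]
The constant $C_1$ is chosen below. The definition of $N$ gives, for $H\ge2$,
\begin{equation}\label{sizes}
n\xi\ge L,\qquad \xi A^k\le C/L,\qquad \xi HA\le C,\qquad \xi H^2/n=L^{-3}\rho(n/L^2)^2 .
\end{equation}
In particular $\xi A\to0$. Since $u_1\notin V_0$, both $\|v+\lambda g_n\|_k$ and $\|v+\lambda g_n\|_1$ are then of exact order $\|v\|_\infty+|\lambda|$ for $v\in V_0$. This proves the first two claims. As in the proof of (a), Lemma \ref{det} and \eqref{rank} apply with probability tending to one, and the sample is then regular.

Write $\hat u=\hat v+\hat\lambda g_n$ with $\hat v\in V_0$. Lemma \ref{det}(ii) bounds $\Pn(R1_{S^c}|\hat v+\hat\lambda u_1|)$. The space $V_0+\R u_1$ is fixed and consists of bounded functions, and $\xi\to0$. So with probability tending to one
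\[
\|\hat v\|_\infty+|\hat\lambda|\le C_0,
\]
where $C_0$ does not depend on $C_1$ or $L$.

Let $W$ be the sum of the $w_i$ with $X_i\in S$. Balance of $g_n$ gives $\Pn(R\hat\omega u_1)\ge\Pn u_1-AW$. Therefore
\[
\Pn\{R\phi(\hat\omega)\}\ge\Pn[R\{\hat\omega u_1-\Phi(u_1)\}]\ge\Lambda(u_1)-AW+o_p(1).
\]
On the other hand, $\hat\omega_i$ maximises $\omega\hat u(X_i)-\phi(\omega)$, and $\hat u$ is balanced. Hence
\[
\Pn\{R\phi(\hat\omega)\}\le\Pn\{R\phi(\omega_0)\}+\Pn\{(1-R\omega_0)\hat u\}=\E\{\pi\phi(\omega_0)\}+\hat\lambda b+o_p(1),
\]
where we used that $\omega_0$ balances $V_0$ and that $\xi A\to0$. Together these give
\begin{equation}\label{either}
AW+\hat\lambda b\ge\gamma+o_p(1).
\end{equation}

By Chebyshev's inequality, with probability at least $1-5/(\epsilon L)\ge7/8$, the set $S$ contains at most $2n\xi$ sample points and at least $\epsilon n\xi/2$ points of $\Mq$. We work on this event. If $AW\ge\gamma/4$, then the Cauchy--Schwarz inequality and \eqref{sizes} give
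\[
\|w\|^2\ge\frac{W^2}{2n\xi}\ge\frac{\gamma^2}{32n\xi A^2}\ge\frac{c\,\xi H^2}{n}.
\]
Otherwise, outside an event of vanishing probability, \eqref{either} gives $\hat\lambda\ge\gamma/(2b)$. On $S$ we then have
\[
\hat u\ge\gamma A/(2b)-C_0(1+\|u_1\|_\infty)\ge\phi'(H),
\]
provided that $C_1$ is large enough. So $\hat\omega_i\ge H$ for all points of $\Mq$ in $S$, and $\|w\|^2\ge\epsilon\xi H^2/(2n)$. In both cases the last identity in \eqref{sizes} gives the claim.
\end{proof}

If $\Gamma$ is bounded, parts (b) and (c) follow from \eqref{PZ} and $\|w\|\ge n^{-1/2}$. If it is unbounded, part (b) follows from Lemma \ref{spike} and \eqref{PZ}, and it remains to prove (c). Let $U_j$ be the set of $g\in L^k$ such that, for some $n\ge j$,
\[
\Prob(\text{the sample is regular for $g$ and }\|w\|>j\delta_n)>1/2 .
\]

The set $U_j$ is open. To see this, fix a regular sample and perturb the values $g(X_i)$ slightly. By linear independence, each strictly positive feasible vector can be perturbed so as to stay feasible. Such vectors approach the minimum in \eqref{primal}, and the minimiser is unique. Thus regularity persists and the weights vary continuously. Openness follows from Fatou's lemma, applied along almost surely convergent subsequences.

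The set $U_j$ is also dense. Any $g_0$ from Lemma \ref{gap} can be written as $v+\lambda u_1$ with $v\in V_0$ and $\lambda\ne0$. The function $v+\lambda g_n$ is within $|\lambda|(C/L)^{1/k}$ of $g_0$. By Lemma \ref{spike} it belongs to $U_j$ for large $n$, and $L$ can be taken as large as we wish.

The complement of $\bigcap_jU_j$ is therefore meagre. For $g\in\bigcap_jU_j$, inequality \eqref{PZ} shows that the error is not $O_p(\delta_n)$. This completes the proof of Theorem \ref{rate}.

\subsection{Smooth Parametric Models}

One might hope that the difficulty disappears when the covariates are bounded and the models are fixed and smooth. We now settle this case, allowing the models to be fitted on the same data as the weights.

\begin{definition}[Smooth design]
A design is smooth in dimension $p$ if \eqref{basic} holds together with the following.
\begin{enumerate}
\item $X$ has a density on $[0,1]^p$ that is bounded away from zero and infinity.
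\item $V$ is spanned by the components of $G(\cdot,\hat\theta)$, the first of which is $1$. Here $\hat\theta=\theta_*+O_p(n^{-1/2})$ is finite-dimensional, and $G$ is continuously differentiable in $(x,\theta)$ for $\theta$ near $\theta_*$.
\item The components of $G_*=G(\cdot,\theta_*)$ are linearly independent. Their span is denoted by $V_*$.
\end{enumerate}
A fitted OR or GPS model is correct if it is within $O_p(n^{-1/2})$ of $a$ or $\pi$, respectively, in supremum norm.
\end{definition}

Write $s(x)=x_1+\dots+x_p$, and let $i^*$ be the member of $\Mq$ with the smallest value of $s$.

\begin{theorem}\label{test}
The calibration estimator is consistent in every smooth design in dimension $p$ that has a correct model if and only if
\begin{equation}\label{int}
\int_1^\infty\{u_\infty-\phi'(\omega)\}^p\,d\omega=\infty .
\end{equation}
More precisely:

(a) If a GPS model is correct, or if an OR model is correct and \eqref{int} holds, then $\hat\mu-\mu=O_p(n^{-1/2})$.

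(b) Suppose that \eqref{int} fails. Take any smooth design with a correct OR model and $\phi'(1/\pi)\notin V_*$. There are a polynomial $g\notin V_*$ and a number $\kappa>0$ such that, when $g$ is added as a further OR model,
\begin{equation}\label{limit}
w_{i^*}\overset{p}{\to}\kappa,\qquad \hat\mu-\mu=\kappa e_{i^*}+o_p(1).
\end{equation}
In particular $\hat\mu$ is then inconsistent.
\end{theorem}

Condition \eqref{int} holds trivially when $u_\infty=\infty$. Otherwise $\psi(u_\infty-t)>\omega$ is equivalent to $t<u_\infty-\phi'(\omega)$. By Fubini's theorem, \eqref{int} is then the same as
\begin{equation}\label{int2}
\int_0^1\psi(u_\infty-ct)\,t^{p-1}dt=\infty\quad\text{for one, and hence every, }c>0 .
\end{equation}

We first prove (a). In a smooth design $\Pn\{(1-R/\pi)G(\cdot,\hat\theta)\}=O_p(n^{-1/2})$, while $\inf_{|\lambda|=1}\Pn\{R|\lambda^TG(\cdot,\hat\theta)|\}$ has a positive limit. So Lemma \ref{det} applies with $\tau=O_p(n^{-1/2})$, and its part (ii) gives
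\begin{equation}\label{bounded}
\hat u=\hat\lambda^TG(\cdot,\hat\theta),\qquad|\hat\lambda|\le C,
\end{equation}
with probability tending to one. If a GPS model is correct, \eqref{gps} applies unchanged.

Suppose that an OR model is correct and \eqref{int} holds. We claim that, for some constant $\bar u<u_\infty$, we have $\sup\hat u\le\bar u$ with probability tending to one. For $u_\infty=\infty$ this follows from \eqref{bounded}. Otherwise, suppose $\hat u(x_0)\ge u_\infty-\delta$ at some $x_0$. By \eqref{bounded} the function $\hat u$ has a bounded Lipschitz constant, so
\[
1=\Pn(R\hat\omega)\ge\Pn\{R\psi(u_\infty-\delta-C|X-x_0|)\}\ge c\int_0^{1/2}\psi(u_\infty-\delta-Ct)\,t^{p-1}dt+o_p(1),
\]
where the law of large numbers is uniform in $x_0$. For a small fixed $\delta$ this contradicts \eqref{int2}, which proves the claim.

The functions $Re\,\psi[\min\{\lambda^TG(X,\theta),\bar u\}]$ have mean zero. They are H\"older continuous in the bounded parameter $(\lambda,\theta)$, with a square-integrable constant. Their bracketing numbers are thus polynomial and they form a Donsker class (van der Vaart, 1998, Theorem 19.5). Hence $\sum w_ie_i=O_p(n^{-1/2})$, and (a) follows from \eqref{error}.

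Part (b) rests on two lemmas, which are proved in the appendix.

\begin{lemma}\label{vertex}
Suppose that \eqref{int} fails, and consider a smooth design with a correct OR model. Let $u_*=\lambda_*^TG_*$ satisfy $u_*(0)=u_\infty$, $\phi'(0+)<u_*(x)<u_\infty$ for $x\ne0$, and $\nabla u_*(0)=-\beta(1,\dots,1)^T$ with $\beta>0$. Suppose that, for some $\kappa>0$,
\begin{equation}\label{KKT}
\E[\{\pi\psi(u_*)-1\}v]+\kappa v(0)=0\quad\text{for all }v\in V_* .
\end{equation}
Then $\hat\lambda\to\lambda_*$ in probability and \eqref{limit} holds.
\end{lemma}

\begin{lemma}\label{poly}
Under the hypotheses of Theorem \ref{test}(b) there is a polynomial $g\notin V_*$ such that the design enlarged by $g$ satisfies the conditions of Lemma \ref{vertex} with $u_*=g$.
\end{lemma}

The index $i^*$ depends only on the $(X_i,R_i)$. So $e_{i^*}$ does not tend to zero in probability, by \eqref{basic} and the Paley--Zygmund inequality. Designs of the kind required in (b) exist in every dimension: take $V=\operatorname{span}(1,x_1)$, $a=x_1$, and $\phi'(1/\pi)$ not affine. Theorem \ref{test} follows.

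\subsection{Numerical Implementation}

Both theorems depend only on the behaviour of $\phi$ at large weights. The empirical likelihood estimator can therefore be corrected without changing it on samples where its weights are moderate. Fix $M\ge1$ and let
\[
\phi_M(\omega)=\omega-1-\log\omega+(\omega-M)_+^3 .
\]
The weights are $\psi\{\hat\lambda^TG(X_i)\}$, where $G$ is a basis of $V$ and $\hat\lambda$ minimises $\Pn\{R\Phi(\lambda^TG)-\lambda^TG\}$. This criterion is convex, twice differentiable and finite everywhere, so no constraint on $\lambda$ is needed.

\begin{theorem}\label{fix}
For every $M\ge1$ the estimator based on $\phi_M$ is MR at rate $n^{-1/2}$, both uniformly under \eqref{basic} and \eqref{moment} and in every smooth design. Suppose that a smooth design has a correct GPS model, and that for some $M'<M$ all fitted GPS models are at least $1/M'$ with probability tending to one. Then, with probability tending to one, the estimator equals the empirical likelihood MR estimator.
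\end{theorem}

The first statement follows from Theorems \ref{rate}(a) and \ref{test}(a), since $\phi_M'(\omega)/\omega\to\infty$. For the second, the two estimators use the same space $V$. Let $\hat\omega$ and $\hat u$ refer to empirical likelihood, let $\hat\pi^1$ be correct, and put $v=\hat u-(1-\hat\pi^1)\in V$. On $\Mq$ we have $v=\hat\pi^1-1/\hat\omega$, and \eqref{bounded} keeps $\hat\omega$ away from zero. Lemma \ref{det}(iii) then gives $\Pn(Rv^2)\to0$, so $\|v\|_\infty\to0$ in probability. Hence $\max\hat\omega_i\le M$ with probability tending to one. On that event the empirical likelihood weights make the added penalty vanish, so they also minimise $\sum\phi_M(\omega_i)$. This proves the theorem.

In this setting the corrected estimator inherits the limit distribution of the original. This includes the efficiency found by Han and Wang (2013) when both families contain a correct model.

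\section{Examples}

The wrong models used above were constructed for the purpose. We now show analytically that ordinary models fail in the same way. In the first two examples $X$ is uniform on $[0,1]^2$ and the discrepancy is empirical likelihood, so that $u_\infty=1$ and $\psi(u)=1/(1-u)$.

\begin{enumerate}
\item \emph{A four-level dose.} Consider this two-covariate analogue of the simulation in Naik et al.\ (2016):
\[
D\mid X\sim Bin\{3,(1+4s)/10\},\qquad Y\mid X,D\sim\mathcal N(1+2D-0.35D^2+2s,\ 2).
\]
Fit the correct linear OR model and a GPS model without covariates, so that $V_*=\operatorname{span}(1,s)$. Since $\E s=1$, equation \eqref{KKT} holds with
\[
u_*=1-s\,\E\pi,\qquad \kappa=1-\E(\pi/s)/\E\pi .
\]
We have $\E s^{-1}=2\log2$, $\E s^2=7/6$ and $\E s^3=3/2$. At the highest dose $\pi=(1+4s)^3/1000$, and
\[
\kappa=1-\frac{2\log2+404/3}{165}\approx0.175 .
\]
By Lemma \ref{vertex}, $\hat\mu-\mu$ converges in distribution to $\mathcal N(0,2\kappa^2)$ without any scaling. The limiting variance is that of a mean of about 32 residuals. Extreme propensities are not essential: $\pi=(1+s^4)/20$ lies in $[0.05,0.85]$ and gives $\kappa\approx0.059$.

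The Lagrange multiplier has a finite limit here, as Lemma 6 of Naik et al.\ (2016) requires. That limit lies on the boundary of its domain, and the law of large numbers for the weighted residuals fails.

\item \emph{One logistic and one linear model.} Let $a=s$, and fit a linear OR model and a logistic model for $R$, each on $(1,x_1,x_2)$. The limit of the logistic fit depends on $\pi$ only through $\E\{\pi\,(1,X_1,X_2)\}$. Let $\pi^1$ be this limit when $\pi=s/3$. It is a nonconstant logistic function of $s$.

The functions $1,s,1/s,\pi^1/s$ are linearly independent on $[1/2,3/2]$. So there is a smooth function $z(s)$ supported in that interval with
\[
\E\{(1+z)\,(1,\ s,\ 3/s,\ 3\pi^1/s)\}=(0,\ 0,\ -1,\ -\pi^1(0)).
\]
For small $\kappa>0$, the function $\pi=s/3+\kappa(1+z)$ is bounded away from $0$ and $1$. By symmetry and the first two equations, its limiting logistic fit is still $\pi^1$. Equation \eqref{KKT} holds for $v=1,s,\pi^1$ with $u_*=1-s/3$. The estimator is therefore inconsistent, and so it is not even doubly robust.

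\item \emph{Entropy balancing on a lognormal covariate.} Let $\log X$ be standard normal, let $a$ be linear, and take $V=\operatorname{span}(1,x)$. Suppose $\E(X\mid R=1)<\E X$. Then $w_i\propto\exp(\hat\lambda X_i)$. The statements that follow hold with probability tending to one.

We have $\hat\lambda>0$. By Markov's inequality some unit with $X_i\le2\Pn X$ has $w_i\ge1/(2n)$, so
\[
\hat\lambda\Big(\max_{i\in\Mq}X_i-2\Pn X\Big)\le\log(2n).
\]
Fix $\delta\in(0,1)$ and put $T=\exp\{\sqrt{2(1-\delta)\log n}\}$. The maximum exceeds $\exp\{\sqrt{(2-\delta)\log n}\}$, so $\hat\lambda T\to0$. Units with $X_i\le T$ have $w_i\le\exp(\hat\lambda T)/|\Mq|$. They thus contribute at most $\E(X\mid R=1)+o_p(1)$ to $\sum w_iX_i=\Pn X$, and the remaining units contribute at least a constant. Since $n\E(X^21\{X>T\})=n^{\delta+o(1)}$, the Cauchy--Schwarz inequality gives $\|w\|\ge n^{-\delta}$. By \eqref{PZ} the estimator converges more slowly than every power of $n$, although the OR model is correct and $X$ has moments of all orders.
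\end{enumerate}

\section{Conclusions}

We have characterised the multiple robustness of calibration estimators in terms of their discrepancy. Its two halves behave differently. A correct GPS model gives the root-$n$ rate under every discrepancy. The protection given by a correct OR model depends on how strongly large weights are penalised, and is measured exactly by $\rho$. Empirical likelihood can be inconsistent with two bounded covariates, and entropy balancing guarantees only a logarithmic rate. A penalty of at least quadratic growth removes both problems, and can be added without changing the limit distribution of the usual estimator under a correct GPS model. Our results concern exact balance on a bounded number of functions; we have not treated approximate balance or continuous doses.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{vertex}}
\begin{proof}
Put $\omega_*=\psi(u_*)$. Since \eqref{int2} fails, $\psi(u_\infty-cs)$ is integrable for every $c>0$. The hypotheses give $u_*\le u_\infty-cs$ for some $c>0$, so $\omega_*$ is integrable.

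We first show that $\hat\lambda\to\lambda_*$. By \eqref{bounded}, $\hat u-u_*$ is uniformly within $o_p(1)$ of both $(\hat\lambda-\lambda_*)^TG(\cdot,\hat\theta)\in V$ and $(\hat\lambda-\lambda_*)^TG_*\in V_*$. The constraints, the law of large numbers and \eqref{KKT} therefore give
\begin{align*}
\Pn\{R(\hat\omega-\omega_*)(\hat u-u_*)\}&=\Pn\{(1-R\omega_*)(\hat u-u_*)\}+o_p(1)\\
&=\kappa\{\hat u(0)-u_\infty\}+o_p(1).
\end{align*}
The last expression is at most $o_p(1)$, because $\hat u(X_{i^*})<u_\infty$ and $X_{i^*}\to0$. Every term on the left is nonnegative. On $\{s\ge\delta_0\}$ the function $\omega_*$ takes values in a compact subset of $(0,\infty)$ and $\hat u$ is bounded, so each term there is at least $cR(\hat u-u_*)^2$. For small $\delta_0$ the matrix $\E(R1\{s\ge\delta_0\}G_*G_*^T)$ is nonsingular. Hence $\hat\lambda\to\lambda_*$, and $\hat u\to u_*$ uniformly together with its first derivatives, in probability.

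Next we separate $i^*$ from the other units. Let $s_{(1)}<s_{(2)}$ be the two smallest values of $s$ on $\Mq$, and let $F(t)=\Prob(R=1,s\le t)$. For $\zeta\in(0,1)$ and $t\le p$, the density bounds give $F(t)\ge ct^p$ and $F\{(1+\zeta)t\}-F(t)\le C\zeta t^p$. Therefore
\[
\Prob\{s_{(2)}<(1+\zeta)s_{(1)}\}\le C\zeta\,n(n-1)\int F(1-F)^{n-2}dF\le C\zeta .
\]
Choose $\delta$ so that, with probability tending to one, all partial derivatives of $\hat u$ lie within $\beta\zeta/4$ of $-\beta$ on $\{s\le\delta\}$. Suppose $s_{(2)}\ge(1+\zeta)s_{(1)}$. Then every $i\in\Mq\setminus\{i^*\}$ with $s_i=s(X_i)\le\delta$ satisfies
\[
\hat u(X_i)\le\hat u(X_{i^*})+\beta(1+\zeta/4)s_{(1)}-\beta(1-\zeta/4)s_i\le u_\infty-\beta\zeta s_i/8 .
\]
The weights of these units are thus dominated by the integrable function $\psi(u_\infty-\beta\zeta s/8)$. On $\{s>\delta'\}$, for any $\delta'>0$, the weights converge uniformly to $\omega_*$. Letting $n\to\infty$, then $\delta'\downarrow0$, then $\zeta\downarrow0$, we obtain
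\[
\frac1n\sum_{i\in\Mq\setminus\{i^*\}}|\hat\omega_i-\omega_*(X_i)|\,(1+|e_i|)\overset{p}{\to}0 .
\]
Also $\omega_*(X_{i^*})(1+|e_{i^*}|)=o_p(n)$, since it is at most the maximum of $n$ independent copies of an integrable variable. By the law of large numbers, and \eqref{KKT} with $v=1$,
\[
\sum_{i\ne i^*}w_i\overset{p}{\to}\E(\pi\omega_*)=1-\kappa,\qquad \sum_{i\ne i^*}w_ie_i\overset{p}{\to}\E(R\omega_*e)=0 .
\]
The weights sum to one and $e_{i^*}=O_p(1)$, so \eqref{error} gives \eqref{limit}.
\end{proof}

\subsection*{Proof of Lemma \ref{poly}}
\begin{proof}
Let $u_\pi=\phi'(1/\pi)$ and $f=(G_*^T,u_\pi)^T$. The components of $f$ are bounded and linearly independent. For a vector $t$ with last coordinate $t_\ell$, put
\[
u_t=u_\pi+t^Tf,\qquad T(t)=\E\big[\{\pi\psi(u_t)-1\}(G_*^T,u_t)^T\big].
\]
By the theorems of Lusin and Weierstrass there are polynomial vectors $f_m\to f$ almost everywhere, such that each component of $f_m$ stays within $1/m$ of the interval spanned by the corresponding component of $f$. Let $u_{t,m}=f_{m,\ell}+t^Tf_m$. Fix $t_0\in(0,1)$ so small that, for $|t|\le t_0$ and all large $m$, both $u_t$ and $u_{t,m}$ take values in one compact subinterval of $(\phi'(0+),u_\infty)$.

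On that subinterval $\psi$ is strictly increasing, and $\pi\psi(u_\pi)=1$. Hence
\begin{equation}\label{outward}
t^TT(t)=(1+t_\ell)\,\E\big[\pi\{\psi(u_\pi+t^Tf)-\psi(u_\pi)\}\,t^Tf\big]>0\qquad\text{for }|t|=t_0 .
\end{equation}
Now define the polynomials
\[
g_{t,m}=u_\infty-\{1-(1-s/p)^m\}(u_\infty-u_{t,m}).
\]
The factor in braces lies between $s/p$ and $1$. So $u_{t,m}\le g_{t,m}\le u_\infty-cs$, with $c$ independent of $t$ and $m$. Moreover $g_{t,m}(0)=u_\infty$, and all its partial derivatives at $0$ equal $-m\{u_\infty-u_{t,m}(0)\}/p<0$. Put
\[
T_m(t)=\E\big[\{\pi\psi(g_{t,m})-1\}(G_*^T,g_{t,m})^T\big]+\frac1m\,(G_*(0)^T,u_\infty)^T .
\]
We have $\sup_t|g_{t,m}-u_t|\to0$ almost everywhere, and $\psi(u_\infty-cs)$ is integrable. By dominated convergence, $T_m$ is continuous and tends to $T$ uniformly on $|t|\le t_0$. For large $m$, \eqref{outward} then gives $t^TT_m(t)>0$ on the sphere $|t|=t_0$. By Brouwer's theorem $T_m$ has a zero $t_m$ in the ball.

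The equation $T_m(t_m)=0$ is \eqref{KKT} for the space $V_*+\R g$, with $u_*=g=g_{t_m,m}$ and $\kappa=1/m$. Finally, every $u_t$ is at $L^1$ distance at least $(1-t_0)\operatorname{dist}(u_\pi,V_*)>0$ from $V_*$. So $g\notin V_*$ for large $m$, and the enlarged design is smooth.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., G. W. Imbens, and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Statist. Soc. B} 80, 597--623.

Bang, H. and J. M. Robins (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--972.

Borwein, J. M. and A. S. Lewis (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. \emph{SIAM J. Optim.} 3, 248--267.

Chan, K. C. G. and S. C. P. Yam (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. \emph{Statist. Sci.} 29, 380--396.

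Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

Ghosh, S. and S. Chaudhuri (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.

Han, P. (2014a). A further study of the multiply robust estimator in missing data analysis. \emph{J. Statist. Plann. Inference} 148, 101--110.

Han, P. (2014b). Multiply robust estimation in regression analysis with missing data. \emph{J. Amer. Statist. Assoc.} 109, 1159--1173.

Han, P. and L. Wang (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Imbens, G. W. (2000). The role of the propensity score in estimating dose-response functions. \emph{Biometrika} 87, 706--710.

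Kwon, Y., J. K. Kim, and Y. Qiu (2024). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.

Li, W., Y. Gu, and L. Liu (2020). Demystifying a class of multiply robust estimators. \emph{Biometrika} 107, 919--933.

Naik, C., E. J. McCoy, and D. J. Graham (2016). Multiply robust dose-response estimation for multivalued causal inference problems. arXiv:1611.02433.

Qin, J. and B. Zhang (2007). Empirical-likelihood-based inference in missing response problems and its application in observational studies. \emph{J. R. Statist. Soc. B} 69, 101--122.

Robins, J., M. Sued, Q. Lei-Gomez, and A. Rotnitzky (2007). Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statist. Sci.} 22, 544--559.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.

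van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Yang, F., H. Lei, Y. Chen, and J.-H. Du (2026). Risk-calibrated balancing for high-dimensional causal extrapolation. arXiv:2609.34482.

Zhao, Q. and D. Percival (2017). Entropy balancing is doubly robust. \emph{J. Causal Inference} 5(1).

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 910--922.

}
\end{document}
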